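# Counting the Modes of the Spike-and-Slab Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computation with spike-and-slab priors is usually said to be hard because the posterior is multimodal. Existing unimodality theorems, and existing guarantees for finding the most probable model, assume that no coefficient lies near the noise level. We study both problems without this assumption, for $n$ Gaussian measurements of a signal in $\mathbb R^d$ with expected sparsity $k$, where $n\ge k\cdot\mathrm{polylog}(d)$.

Both are governed by the ratio $k^2/n$. At every signal-to-noise ratio, all sparse local modes agree with the most probable model up to $\widetilde O(k^2/n)$ coordinates. Thus for $n\ge k^2\cdot\mathrm{polylog}(d)$ there is a single sparse mode, and stepwise regression finds it. For smaller $n$, the most probable model can be computed exactly in time $\mathrm{poly}(d)\exp(\widetilde O(k^2/n))$. The same holds for best subset selection. Conversely, at moderate signal-to-noise ratios the posterior has $\exp(\widetilde\Omega(k^2/n))$ coordinatewise modes with high probability, and the posterior over supports has $\exp(\Omega(k^2/n))$ local modes in expectation.

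## 1 Introduction

In Bayesian sparse linear regression we observe $X\in\mathbb R^{n\times d}$ and
$$y=X\theta^\star+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n).\tag{1}$$
The standard prior for the signal is the spike-and-slab distribution [MB88],
$$\theta^\star\sim\pi:=\big((1-q)\delta_0+q\,\mathcal N(0,1)\big)^{\otimes d},\qquad q=k/d.\tag{2}$$
The posterior $\pi(\cdot\mid X,y)$ induces a distribution $\pi_{\rm supp}(\cdot\mid X,y)$ on supports, or *models*. Its maximizer $\widehat S$ is the maximum a posteriori (MAP) model.

When every coefficient is clearly above or clearly below the noise level, posteriors of this kind are unimodal over sparse models [YWJ16, ZYV+22]. Kumar, Sarkar, Tian and Zhu [KSTZ25] went beyond that setting. They gave a polynomial-time sampler for every signal-to-noise ratio (SNR) $\sigma^{-1}$ using $n=\widetilde O(k^3)$ measurements, and emphasized that the posterior may then be multimodal. The measurement count has since been reduced to $\widetilde O(k^{3/2})$ [KSTZ26] and to $\widetilde O(k)$ [LXC26].

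These works do not determine whether the posteriors they sample are in fact multimodal. Nor does a sampler find $\widehat S$, since every single model has tiny probability when many coordinates are ambiguous. We therefore ask the following.

> *At an arbitrary SNR, how many modes does the spike-and-slab posterior have, and how quickly can the highest one be computed exactly?*

### 1.1 Our results

We use the two usual notions of a local mode.

- A *model mode* is a support whose posterior probability cannot be raised by adding or deleting one variable. Stepwise regression stops at these.
- A *coordinate mode* is a vector $\theta$ in which each entry, conditionally on the others, sits at the center of the likelier of its two components (spike or slab). Coordinate ascent stops at these.

As in [YWJ16], we count modes below a size cap, here $n/\mathrm{polylog}$. The entries of $X$ are i.i.d. $\mathcal N(0,\frac1n)$, we assume $k\cdot\mathrm{polylog}\le n\le d$, and logarithmic factors are in $d/\min(\sigma,1)$.

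**Few modes.** Our first result holds at every SNR.

**Theorem 1** (informal, see Theorem 3). *For every $\sigma>0$, the following hold with probability at least $1-\delta$.*

1. *The supports of all modes of either kind lie within Hamming distance $\widetilde O(k^2/(n\delta^2))$ of $\widehat S$.*
2. *$\widehat S$ can be computed in time $\mathrm{poly}(d)\exp(\widetilde O(k^2/(n\delta^2)))$.*
3. *If $n\ge k^2\delta^{-2}\,\mathrm{polylog}$, then $\widehat S$ is the only model mode, and stepwise regression started from the empty model returns it.*

Exhaustive search takes time $\exp(\widetilde O(k))$. Corollary 1 gives the same algorithmic guarantees for $\ell_0$-penalized least squares with a fixed sparse signal. We know of no earlier exact algorithm for either problem that provably runs in polynomial time at every SNR when $n\ll d$ and $k$ grows polynomially.

**Many modes.** The scale $k^2/n$ is the true one.

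**Theorem 2** (informal, see Theorems 4 and 5).

1. *For a suitable $\sigma=1/\mathrm{polylog}(d)$ and all $n\le k^2/\mathrm{polylog}(d)$, there are $\exp(\widetilde\Omega(k^2/n))$ coordinate modes with high probability.*
2. *For $\sigma=(4\log(d/k))^{-1/2}$ and all $n\le ck^2$, the expected number of model modes is $\exp(\Omega(k^2/n))$.*

So at the worst SNR, the logarithm of the number of coordinate modes is $\widetilde\Theta(k^2/n)$. Up to logarithmic factors, the sampler of [KSTZ25] only meets posteriors with one sparse mode. That of [LXC26] succeeds among $\exp(\widetilde\Omega(k))$ coordinate modes.

Two questions remain open. Our lower bound for *model* modes holds only in expectation. We also prove no computational lower bound, so we do not know whether finding $\widehat S$ is harder than sampling when $k\ll n\ll k^2$.

### 1.2 Overview of approach

**A self-bounding inequality.** Each support assigns a *field* to every coordinate. A mode consists, up to a small error, of the coordinates whose field exceeds a threshold. Suppose two modes differ in $D$ coordinates. By restricted isometry at sparsity $D$, the fields of most of these coordinates differ by about $\sqrt{D/n}$ at most, so they lie that close to the threshold. If only about $kt$ fields lie within $t$ of the threshold, then $D\lesssim k\sqrt{D/n}$, that is, $D\lesssim k^2/n$.

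**Isolation.** The fields of a mode depend on the data through a combinatorial optimization, so the count $kt$ needs proof. It suffices to prove it for one reference support. We remove from $X$ its component along $\xi$, which makes the linear term of the objective independent of the quadratic term. An isolation argument then applies to the optimizer of this modified objective.

**Hysteresis.** Adding a variable and refitting the others raises its field by a factor of about $1+k/n$. So a variable in a window of that width is content both inside and outside the model. We find many such variables by an insertion argument. We then switch on any subset of them and show that few repairs are needed to reach a coordinate mode.

**Local modes are rarely global.** Given that $S$ is a model mode, the unused columns remain independent. About $k^2/n$ of them are so close to entering that some subset improves on $S$ jointly, except with exponentially small probability. Since some model is globally optimal, the expected number of modes must be exponentially large.

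### 1.3 Related work

**Exact model selection.** Best subset selection is NP-hard in general [Nat95]. Guarantees for greedy and local methods [Zha11, ZWZ+20] assume a minimum signal strength, under which the target is the true support. At intermediate SNRs, $\widehat S$ is not the true support. For nonconvex penalties, local optima are known to be close to one another up to the statistical error [ZZ12, LW15]. That scale allows order $k$ differing coordinates.

**Local search.** Stepwise search for Bernoulli–Gaussian models goes back to [KM82]. Coordinate modes are fixed points of a form of iterated conditional modes [Bes86]. They are also the coordinatewise minima of an $\ell_0\ell_2$-penalized objective, as studied in [HM20].

**Sources of our techniques.** Lemma 5 adapts the isolation lemma [MVV87] and its continuous form [BV06]. The factor $1+k/n$ is the Onsager, or degrees-of-freedom, correction [BZ22]. The proof of Theorem 5 reverses a stability argument for spin glass ground states [PP79]. Expected counts of local optima in the Sherrington–Kirkpatrick model appear in [TE80, ADLO19].

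## 2 Preliminaries

### 2.1 Notation

The columns of $X$ are $x_i$, and $X_A$ is the submatrix with columns in $A$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\triangle$ for symmetric difference. To *flip* $i$ is to replace $S$ by $S\triangle\{i\}$. For disjoint $J,S$, the Schur complement is $B_{J|S}:=B_{JJ}-B_{JS}B_{SS}^{-1}B_{SJ}$. Running times count real arithmetic operations.

Fix a large constant $C_0$ and put
$$L:=\log\frac{C_0d}{\min(\sigma,1)}.$$
The letters $c,C$ denote universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ or $a=\widetilde O(b)$ for $a\le L^Cb$. The constant $C_1$ below is chosen last, and no hidden constant or exponent depends on it.

### 2.2 Modes of the spike-and-slab posterior

**Model 1.** Let $k\ge1$, $\sigma>0$ and $kL^{C_1}\le n\le d$. The matrix $X$ has i.i.d. $\mathcal N(0,\frac1n)$ entries, and $y$ follows (1) and (2), with $X,\theta^\star,\xi$ independent.

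Let $S^\star:=\mathrm{supp}(\theta^\star)$ and
$$s:=\lfloor n/L^5\rfloor,\qquad h:=k/n,\qquad \eta:=h+n^{-1/2},\qquad \gamma:=\min\{1,\max(\sigma^{2/3},1/k,h)\}.$$
The parameter $\gamma$ matters only for Section 4, where it is small.

**Definition 1.** A set $S$ with $|S|\le s$ is a *model mode* if no flip increases $\pi_{\rm supp}(S\mid X,y)$. A vector $\theta$ with at most $s$ nonzero entries is a *coordinate mode* if for each $i$, under the posterior conditioned on $\theta_{-i}$, one of the following holds:

- $\theta_i=0$ and the atom at zero has mass at least $\frac12$;
- $\theta_i$ is the mean of the Gaussian component, and that component has mass at least $\frac12$.

We rescale by $\beta:=\nu\theta/\sigma$, where $\nu:=\sqrt{1+\sigma^2}$, and set
$$E:=\frac{X^\top X-I}{\nu^2},\quad B:=I+E,\quad w:=\frac{X^\top\xi/\sigma-\sigma\theta^\star}{\nu},\quad \ell:=\log\frac{(1-q)\nu}{q\sigma},\quad T:=\sqrt{2\ell}.$$
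Then $4\le\ell\le L$. Up to an additive constant, $-\|y-X\theta\|^2/(2\sigma^2)-\|\theta\|^2/2$ equals
$$Q(\beta):=\langle w,\beta-\beta^\star\rangle-\tfrac12(\beta-\beta^\star)^\top B(\beta-\beta^\star).$$
This recentering parallels the one in [KSTZ25]. Let $\beta^S$ maximize $Q$ over vectors supported in $S$, and define
$$F_0(S):=Q(\beta^S)-\ell|S|,\qquad F(S):=F_0(S)-\tfrac12\log\det B_{SS}.$$
By Gaussian integration, $F(S)=\log\pi_{\rm supp}(S\mid X,y)$ up to a constant. The *field* of $S$ is
$$u(S):=\beta^S+\nabla Q(\beta^S)=\beta^\star+w-E(\beta^S-\beta^\star).\tag{3}$$
For $i\in S$ we have $u_i(S)=\beta^S_i$. For $i\notin S\cup S^\star$,
$$u_i(S)=\langle x_i,\rho_S\rangle,\qquad \rho_S:=\frac{\xi}{\sigma\nu}-\frac{X(\beta^S-\beta^\star)}{\nu^2}.\tag{4}$$
With $b:=B_{i|S\setminus i}$, completing the square gives
$$F_0(S\cup i)-F_0(S\setminus i)=\begin{cases}u_i(S)^2/(2b)-\ell,& i\notin S,\\ b\,u_i(S)^2/2-\ell,& i\in S.\end{cases}\tag{5}$$
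For $F$, subtract $\frac12\log b$ from the right side. The conditional log-odds of the slab at $\beta^S$ are given by the formula for $F$ with $b=B_{ii}$. A coordinate mode with support $S$ equals $\beta^S$ after rescaling, so we identify it with $S$.

Finally, with $P_S:=X_S(X_S^\top X_S+\sigma^2I)^{-1}X_S^\top$,
$$B_{J|S}=I+E_{JJ}-\nu^{-2}X_J^\top P_SX_J.\tag{6}$$

### 2.3 Concentration

The following is a consequence of [LM00, Lemma 1] and a net of the unit sphere.

**Fact 1.** *Let $0\preceq\Pi\preceq I_n$ have rank at most $r$ and be independent of $X_A$. For $z\ge|A|$, with probability at least $1-2e^{-z}$,*
$$\Big\|X_A^\top\Pi X_A-\frac{\operatorname{tr}\Pi}{n}I\Big\|\lesssim\frac{\sqrt{rz}+z}{n}.$$

Define
$$g:=\sqrt n\,X^\top\xi/\|\xi\|,\qquad \chi:=\frac{\|\xi\|}{\sigma\sqrt n},\qquad E^\circ:=E-\frac{gg^\top}{n\nu^2}.$$
Then $w=(\chi g-\sigma\theta^\star)/\nu$. The matrix $E^\circ$ depends only on the part of $X$ orthogonal to $\xi$. Hence $g\sim\mathcal N(0,I_d)$ is independent of $(\theta^\star,\xi,E^\circ)$. Also define
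$$U:=\{i\notin S^\star:|w_i|\ge T-1/T\},\qquad K:=\{i:|\beta_i^\star|>L\gamma^{-1/2}\},\qquad \epsilon_j:=C\sqrt{jL/n}.$$

**Lemma 1.** *The following event $\mathcal E$ has probability at least $1-d^{-2}$.*

- (a) $\|E_{AA}\|,\|E^\circ_{AA}\|\le\epsilon_{|A|}$ *for all* $|A|\le2s$, *and* $|\chi-1|\le\epsilon_1$.
- (b) *The entries of* $\theta^\star$, $g$, $w$ *and* $X^\top X\theta^\star$ *are* $O(\sqrt L)$, *and* $\big||S^\star|-k\big|\lesssim\sqrt{kL}+L$.
- (c) $|U|\lesssim\gamma kL$ *and* $|S^\star\setminus K|\lessapprox\gamma k$.

*Proof.* The matrix bounds follow from Fact 1 with $z=C|A|L$ and a union bound. The rest of (a) and (b) are Gaussian, chi-squared and Chernoff tail bounds.

For (c), note that $\sigma/\nu\le\gamma^{3/2}$ and $\gamma k\ge1$. Given $\chi\le1+1/L$, each $i\notin S^\star$ lies in $U$ independently with probability $O(e^{-\ell})=O(q\gamma)$. Each $i$ lies in $S^\star\setminus K$ independently with probability at most $qL\gamma^{-1/2}\sigma/\nu\le qL\gamma$. Apply Chernoff bounds. ∎

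### 2.4 Stable supports

**Definition 2.** A set $S$ is *$r$-stable* if $|S|\le s$, $|u_i(S)|\ge T-r$ for $i\in S$, and $|u_i(S)|\le T+r$ for $i\notin S$.

The next three lemmas hold on $\mathcal E$. Their proofs are unchanged if $E$ is replaced by $E^\circ$ in the definitions of $Q,F_0,u$. We use repeatedly that $\epsilon_{2s}\lesssim L^{-2}$.

**Lemma 2.** *If $|S|\le s$, then $F_0(S)$ and $F(S)$ are at most $CkL^2-|S|/2$. Also $F_0(S^\star)\ge-CkL^2$.*

*Proof.* With $A=S\cup S^\star$, we have $Q(\beta^S)\le\|w_A\|^2/(2-2\epsilon_{2s})$. The indices in $S^\star\cup U$ contribute $O(kL^2)$ in total. Every other index contributes at most $\ell-\frac34$. Moreover $|F(S)-F_0(S)|\le\epsilon_{2s}|S|$. The last claim follows from $Q(\beta^\star)=0$. ∎

**Lemma 3.** *If $S$ is $\frac1{2T}$-stable, then*
$$|S|\lesssim kL,\qquad \|\beta^S-\beta^\star\|^2\lessapprox k,\qquad |S\triangle S^\star|\lessapprox\gamma k.$$
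*Moreover, at most $\widetilde O(\gamma kh)$ indices $i\in K$ have $|u_i(S)|\le T+1$.*

*Proof.* Let $v=\beta^S-\beta^\star$ and $A=S\cup S^\star$. By (3), $v_i=w_i-(Ev)_i$ on $S$, and $v_i=w_i-(Ev)_i-u_i$ on $S^\star\setminus S$. So for any $|S|\le s$,
$$\|v\|\le2\|w_A\|+2\sqrt{|S^\star|}\,\max_{i\notin S}|u_i|.\tag{7}$$
Stability gives $\|v\|^2\lesssim L|A|$. Each $i\in S\setminus(S^\star\cup U)$ has $|(Ev)_i|\ge\frac1{2T}$. The number of such indices is therefore at most
$$4T^2\epsilon_{|A|}^2\|v\|^2\lesssim L^3|A|^2/n,$$
which is at most $|A|/2$. Hence $|A|\le2|S^\star\cup U|\lesssim kL$, and the number just bounded is $\widetilde O(kh)$.

If $i\in K$ and $|u_i|\le T+1$, then $|(Ev)_i|\ge\gamma^{-1/2}$. Since $\|(Ev)_A\|^2\lessapprox kh$, there are $\widetilde O(\gamma kh)$ such indices, and they include $K\setminus S$. Lemma 1(c) and $h\le\gamma$ now bound $|S\triangle S^\star|$. ∎

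**Lemma 4.** *Let $|S|\le s$. Suppose $S$ is a coordinate mode, or no flip increases $F$ by more than $1/n$, or the same holds for $F_0$. Then $S$ is $\widetilde O(\eta)$-stable.*

*Proof.* In each case (5) shows that $S$ is $r$-stable with $r\lesssim T\max_i|b-1|+1/n$. In each case,
$$|b-1|\le\epsilon_1+2\epsilon_{|S|+1}^2.\tag{8}$$
The bound $|S|\le s$ gives $r\le\frac1{2T}$. Lemma 3 then gives $|S|\lesssim kL$, and a second use of (8) gives $r\lessapprox\eta$. ∎

## 3 Localizing the modes

In Section 3.1 we construct a reference support with few fields near the threshold. In Section 3.2 we show that every stable support is close to it. Section 3.3 analyzes stepwise regression, and Section 3.4 combines these results. Throughout, $\delta\in[1/d,1)$.

### 3.1 Isolation

Let $F^\circ$ be $F_0$ with $E$ replaced by $E^\circ$. Let $S^\circ$ maximize $F^\circ$ over $|S|\le s$, and write $\beta^\circ,u^\circ$ for its coefficients and field in this modified problem. On $\mathcal E$, Lemma 2 gives $|S^\circ|<s$. So no flip improves $S^\circ$, and Lemmas 3 and 4 apply to it.

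**Lemma 5.** *Let $\sigma\le L$. There is $t_0=L^{-C}$ such that, on $\mathcal E$ and outside an event of probability $\delta/2$,*
$$\#\{i:\big||u_i^\circ|-T\big|\le t\}\lessapprox\frac{\gamma kt}{\delta}\qquad\text{for all }t\in[\eta,t_0].$$

*Proof.* Condition on $(\theta^\star,\xi,E^\circ)$, and restrict throughout to the event that $E^\circ$ and $\chi$ satisfy Lemma 1(a). The $w_i$ are then independent Gaussians with standard deviation $\chi/\nu\gtrsim1/L$. Define
$$f_i:=\max_{S\ni i,\ |S|\le s}F^\circ(S)-\max_{S\not\ni i,\ |S|\le s}F^\circ(S).$$

Fix $w_{-i}$. As a function of $w_i$, $f_i$ is a supremum of affine functions, and it tends to infinity in both directions. If $S\ni i$ attains the first maximum, its fitted coefficient $\beta_i$ is a subgradient of $f_i$. Comparing $S$ with $S\setminus i$ in (5) gives $f_i\le\beta_i^2-\ell$. Hence $|f_i'|\ge1$ almost everywhere on $\{f_i\ge-1\}$.

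For $t\le L^{-3}$, the set $\{|f_i|\le t\}$ is thus a union of at most two intervals of length at most $2t$. Each adjoins a half-line on which $f_i>0$, and there $i\in S^\circ$.

For a standard Gaussian $Z$ and $a\le1/L$,
$$\mathbb P(\tau-a\le Z\le\tau)\lesssim a\big(\sqrt L\,\mathbb P(Z>\tau)+1/d\big).$$
This follows from Mills' ratio when $|\tau|\le3\sqrt L$, and from bounding the density otherwise. Consequently,
$$\sum_{i}\mathbb P(i\notin K,\ |f_i|\le t)\lessapprox t\,\big(\mathbb E|S^\circ\setminus K|+1\big)\lessapprox\gamma kt.$$
The last step uses Lemmas 1 and 3 on $\mathcal E$, and $|S^\circ|\le d$ off $\mathcal E$. Apply Markov's inequality at the $O(L)$ dyadic values $t\in[1/n,L^{-3}]$. With the stated probability, $\#\{i\notin K:|f_i|\le t\}\lessapprox\gamma kt/\delta$ for all of them.

Now suppose $\big||u_i^\circ|-T\big|\le t$ with $t\ge\eta$. By (5) and (8),
$$|f_i|\le F^\circ(S^\circ)-F^\circ(S^\circ\triangle\{i\})\lessapprox t.$$
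This handles $i\notin K$. By Lemma 3, the indices in $K$ add $\widetilde O(\gamma kh)$. ∎

### 3.2 Comparing stable supports

**Proposition 1.** *There is $r_0=L^{-C}$ such that the following holds on $\mathcal E$, outside an event of probability $\delta/2$. There is a pair $(S^\circ,\beta^\circ)$ such that every $r$-stable $S$ with $0\le r\le r_0$ satisfies*
$$|S\triangle S^\circ|+\|\beta^S-\beta^\circ\|^2\lessapprox\gamma^{2/3}\Big(\frac{kr}{\delta}+\frac{kh}{\delta^2}\Big).$$

*Proof.* Suppose first that $\sigma>L$. By Lemma 1, $\zeta:=X^\top y/(\sigma\nu)$ has $\|\zeta\|_\infty\le\frac14$. So $\|\beta^S\|=\|B_{SS}^{-1}\zeta_S\|\le\sqrt{|S|}/2$, and stability forces $S=\emptyset$. Take $(S^\circ,\beta^\circ)=(\emptyset,0)$.

Otherwise, use the pair from Section 3.1. Write
$$J:=S\triangle S^\circ,\quad D:=|J|,\quad A:=S\cap S^\circ,\quad \Delta:=\beta^S-\beta^\circ,\quad a:=u(S)-u^\circ.$$
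By (3) and Lemma 3,
$$a=e-E\Delta,\qquad e:=-\frac{\langle g,\beta^\circ-\beta^\star\rangle}{n\nu^2}\,g,\qquad \|e\|_\infty\lessapprox h.$$
On $A$ we have $\Delta_i=a_i$. On $J$, one of the two supports omits $i$, so $|\Delta_i|\le T+1+|a_i|$. The restriction of $E$ to $A\cup J$ has norm $\widetilde O(\sqrt h)\le\frac12$. Solving for $\|\Delta\|$, and then substituting into $\Delta_A=a_A$, gives
$$\|\Delta\|\lessapprox\sqrt D+h\sqrt k,\qquad \|\Delta_A\|\lessapprox\sqrt{hD}+h\sqrt k.\tag{9}$$
Since $h\le\gamma$, it remains to bound $D$, and we may assume $D>kh^2$.

We now use restricted isometry at the smaller scale $D$:
$$\|a_J\|\le\|e_J\|+\epsilon_D\|\Delta_J\|+\|E_{JA}\|\|\Delta_A\|\lessapprox\sqrt D\Big(h+\sqrt{D/n}+h\sqrt{kh/D}\Big).$$
Each $i\in J$ belongs to exactly one of two stable supports, so $\big||u_i^\circ|-T\big|\le r+\widetilde O(\eta)+|a_i|$. At least half of $J$ therefore has $\big||u_i^\circ|-T\big|\le t$, where
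$$t=L^C\Big(r+h+\sqrt{D/n}+h\sqrt{kh/D}\Big).$$
We have $\eta\le t\lessapprox r+\sqrt h$, so $t\le t_0$ for a suitable $r_0$. Lemma 5 gives
$$D\lessapprox\frac{\gamma k}{\delta}\Big(r+h+\sqrt{D/n}+h\sqrt{kh/D}\Big).$$
Depending on which term dominates, $D$ is bounded, up to a factor $L^C$, by
$$\gamma k(r+h)/\delta,\qquad \gamma^2kh/\delta^2,\qquad\text{or}\qquad(\gamma/\delta)^{2/3}kh.$$
Each of these implies the claim. ∎

### 3.3 Stepwise regression

**Algorithm 1:** $\mathsf{ExactMAP}(X,y,\sigma,q,D)$

1. Set $S\gets\emptyset$.
2. While some flip increases $F$ by more than $1/n$, perform the best flip.
3. Return the maximizer of $F$ among sets of size at most $s$ within Hamming distance $D$ of $S$.

The algorithm only needs differences of $F$, which are computable from the data.

**Lemma 6.** *On $\mathcal E$, Step 2 ends after $\widetilde O(kn)$ flips, at an $\widetilde O(\eta)$-stable set.*

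*Proof.* Let $|S|<s$, and let $G>0$ be the largest gain of a flip. By (5), $u_i(S)^2\lesssim G+L$ for $i\notin S$. Substituting (7) into the definition of $F$ gives
$$-F(S)\lesssim L|S|+kL^2+kL\,G.$$
Consider the first $C'kL^2$ flips, for a large constant $C'$. As long as $-F$ exceeds a suitable multiple of $kL^3$, each flip shrinks it by a factor $1-c/(kL)$. Since $-F(\emptyset)\le e^{CL}$, we reach $F\ge-CkL^3$ within these flips, unless the loop has already stopped.

From then on $F$ increases and $|S|$ changes by one at a time. By Lemma 2, $|S|\lesssim kL^3$ and $F\lesssim kL^2$ throughout. Each flip gains more than $1/n$, which bounds their number. Lemma 4 applies to the final set. ∎

### 3.4 Proof of Theorem 3

**Theorem 3.** *In Model 1, let $\delta\in[1/d,1)$ and $D:=L^Ck^2/(n\delta^2)$. With probability at least $1-\delta$, the following hold.*

1. *$\widehat S$ is a model mode, and every model mode and coordinate mode lies within Hamming distance $D$ of it. In particular there are at most $(d+1)^{\lfloor D\rfloor}$ modes of each kind.*
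2. *Algorithm 1 returns $\widehat S$ in time $\mathrm{poly}(d)(d+1)^{\lfloor D\rfloor}$. If $D<1$, Step 2 already ends at $\widehat S$.*

*Proof.* We first show $|\widehat S|\le s$. The ratio $\pi_{\rm supp}(S^\star)/\pi_{\rm supp}(S^\star\mid X,y)$ has expectation one, and $\pi_{\rm supp}(S^\star)\ge e^{-CkL^2}$ on $\mathcal E$. The posterior mass of $\{|S|>s\}$ has expectation $\mathbb P(|S^\star|>s)\le2^{-s}$. By Markov's inequality, on $\mathcal E$ and outside an event of probability $2d^{-2}$,
$$\pi_{\rm supp}(|S|>s\mid X,y)\le d^22^{-s}<d^{-2}e^{-CkL^2}\le\pi_{\rm supp}(S^\star\mid X,y).$$
Hence $\widehat S$ is a model mode.

By Lemmas 4 and 6, all modes and the output of Step 2 are $\widetilde O(\eta)$-stable. Put $z:=k^2/(n\delta^2)$. By Proposition 1, the distance between any two of these sets is $\widetilde O(z+\sqrt z)$. Distances are integers, so either they vanish or $z\ge L^{-C}$. In both cases they are $\widetilde O(z)$. The ball searched in Step 3 therefore contains $\widehat S$. ∎

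**Corollary 1** (Best subset selection). *Keep $X,\xi,n,D,\delta$ as above, but fix any $k$-sparse $\theta^\star$ with $\|\theta^\star\|_\infty\le d$, and any $\ell\in[\log(d/k),L]$. With probability at least $1-\delta$, Algorithm 1, applied to the corresponding score on supports, exactly solves*
$$\min_{\|\theta\|_0\le s}\ \frac{\|y-X\theta\|^2}{2\sigma^2}+\ell\|\theta\|_0$$
*within the time bound of Theorem 3.*

*Proof.* Take $\beta=\theta/\sigma$, $\nu=\gamma=1$, $w=\chi g$, and the objective $F_0$. Lemma 1 still holds, apart from its entrywise bounds on $\theta^\star$ and $X^\top X\theta^\star$. These were needed only to bound $w$ and $F(\emptyset)$, which are now bounded directly, and for the case $\sigma>L$. That case no longer needs separate treatment, since $w_i$ has standard deviation $\chi$. By Lemma 2 the optimizer has size less than $s$, so Lemma 4 applies to it. The rest of the proof is unchanged. ∎

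## 4 Exponentially many modes

Sections 4.1–4.3 treat coordinate modes, and Section 4.4 treats model modes. Until Section 4.4 we assume
$$\sigma\le L^{-C_1},\qquad \sigma k^2/n\ge L^{C_1}.\tag{10}$$
Then $\gamma\le L^{-2C_1/3}$, so a fixed positive power of $\gamma$ outweighs every hidden power of $L$. Put
$$t:=h/L,\qquad m:=\lfloor\sigma kh/L^3\rfloor.$$

### 4.1 Hysteresis

Near $S^\star$, the Schur complement in (5) is close to $1-h$. Accordingly we define the *score* of a flip by
$$G_i(S):=\begin{cases}\dfrac{u_i(S)^2}{2(1-h)}-\ell,& i\notin S,\\[2mm] \ell-\dfrac{(1-h)u_i(S)^2}{2},& i\in S,\end{cases}\qquad G(S):=\max_iG_i(S).$$
Note that $u_i^2\le3(\ell+|G_i|)$. Also, if $|S|\le s$ and $G(S)\le r$ with $r\in[0,1]$, then $S$ is $r$-stable.

**Lemma 7.** *On $\mathcal E$, outside an event of probability $d^{-2}$, the following holds. For every $S$ within distance $2m$ of a $\frac1{2T}$-stable set, and every $|J|\le2m$,*
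$$\Big|F_0(S\triangle J)-F_0(S)-\sum_{i\in J}G_i(S)\Big|\le\frac14\sum_{i\in J}\big(t+|G_i(S)|\big).$$

*Proof.* Let $A=S\setminus J$. By Lemma 3, $|A\triangle S^\star|+|J|\lessapprox\gamma k$. Given $S^\star$, there are $\exp(\widetilde O(\gamma k))$ such disjoint pairs $(A,J)$. For all of them, Fact 1 and a union bound give
$$\Big\|X_J^\top P_AX_J-\frac{\operatorname{tr}P_A}{n}I\Big\|\lessapprox\sqrt\gamma\,h.$$
By Lemma 1, $\nu^{-2}\operatorname{tr}P_A=(1-O(\sigma^2))|A|=k(1\pm\widetilde O(\sqrt\gamma))$. Also $\epsilon_{2m}\lessapprox\sqrt\gamma\,h$. So (6) yields
$$\|B_{J|A}-(1-h)I\|\le\alpha,\qquad \alpha\lessapprox\sqrt\gamma\,h.$$

Move the coefficients in $J$ from $\beta^S_J$ by a vector $a$, and refit those in $A$. This changes $Q$ by
$$\sum_{i\in J\setminus S}u_ia_i-\tfrac12a^\top B_{J|A}\,a.$$
To reach $\beta^{S\triangle J}$, set $a_i=-u_i$ on $J\cap S$ and maximize over the other entries. Replacing $B_{J|A}$ by $(1-h\pm\alpha)I$ shows that the change in $F_0$ is within $\alpha\sum_{i\in J}u_i^2$ of $\sum_{i\in J}G_i$. Finally, $3\alpha\ell\le t/4$. ∎

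### 4.2 Finding marginal coordinates

We define a path, used only in the analysis. Start at $S^\star$ and repeatedly flip the index of largest score, stopping once $G(S)\le t$ or after $d^2$ steps. Call the endpoint $S_f$, and let
$$Z:=\#\{i\notin S^\star\cup S_f:\ -t\le G_i(S_f)\le0\}.$$

**Proposition 2.** *With probability $1-O(1/L)$, we have $|S_f|\le s$, $G(S_f)\le t$ and $Z\ge m$.*

*Proof.* Call an instance *good* if $\mathcal E$ and the conclusions of Lemma 7 and Proposition 1 hold, the latter with $\delta=1/L$.

*The path on a good instance.* We claim that each step increases $F_0$ by at least $G(S)/2$. By induction and Lemma 2, the current set has $|S|\lesssim kL^2$. If $G(S)>r_0$, the claim follows from (5) and (8). Otherwise $S$ is stable, and it follows from Lemma 7. The path thus reaches $G(S_f)\le t$ within $\widetilde O(n)$ steps. Along it, $F_0\ge-CkL^2$, which implies $\|\beta^S-\beta^\star\|^2\lessapprox k$.

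*Inserting a column.* Append a fresh column $x_i$ with $\theta_i^\star=0$ to a good instance. By (4), its field at $S_f$ is a centered Gaussian with standard deviation $\|\rho_{S_f}\|/\sqrt n=1\pm1/L$. Hence
$$\mathbb P\big(-t\le G_i(S_f)\le0\big)\gtrsim te^{-\ell}/T\gtrsim q\sigma t/\sqrt L.\tag{11}$$
The original path is independent of $x_i$. So, except with probability $d^{-2}$, every $S$ on it satisfies
$$|u_i(S)-u_i(S_f)|\lessapprox\|\beta^S-\beta^{S_f}\|/\sqrt n.$$
If $G(S)>r_0$, the right side is $\widetilde O(\sqrt h)$. If $t<G(S)\le r_0$, Proposition 1 bounds it by
$$\widetilde O\big(\gamma^{1/3}\sqrt{h(G(S)+h)}\big)=\widetilde O\big(\gamma^{1/3}G(S)\big).$$
In both cases, $G_i(S_f)\le0$ implies $G_i(S)<G(S)$. The new column is then never selected.

Thus with probability at least $p:=cq\sigma t/\sqrt L$, insertion leaves the path unchanged and raises $Z$ by exactly one. Call such an insertion *successful*.

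*Double counting.* Consider the model with $d+1$ columns, with $q$ and all parameters of the path unchanged. Let $\mathcal A_i$ be the event that:

- $\theta_i^\star=0$;
- deleting column $i$ leaves a good instance with $Z<m$;
- reinserting column $i$ is successful.

On $\mathcal A_i$, the enlarged instance has $Z\le m$, and $i$ is one of the indices counted. So at most $m$ of these events occur together. Taking expectations,
$$(d+1)(1-q)\,p\cdot\mathbb P(\text{good},\ Z<m)\le m.$$
Since $dp\gtrsim\sigma kh/L^{3/2}$, this probability is $O(L^{-3/2})$. ∎

### 4.3 Proof of Theorem 4

**Theorem 4.** *In Model 1, assume (10) and let $m=\lfloor\sigma k^2/(nL^3)\rfloor$. With probability $1-O(1/L)$ there are at least $2^{m/2}$ coordinate modes, and two of them are at Hamming distance at least $m/2$.*

*Proof.* Work on the events of Lemma 7 and Proposition 2. Let $R$ consist of $m$ of the indices counted by $Z$. By Lemma 7,
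$$F_0(S_f\cup A)\ge F_0(S_f)-2tm\quad\text{for all }A\subseteq R,$$
$$F_0(S)\le F_0(S_f)+3tm\quad\text{whenever }|S\triangle S_f|\le2m.$$

Start from $S_f\cup A$. While the current $S$ is not a coordinate mode, flip an index at which $\beta^S$ violates Definition 1. Since $B_{ii}=1\pm\epsilon_1$, a violation means
$$u_i^2/2\ge(1-2\epsilon_1)\ell\ \text{ if }i\notin S,\qquad u_i^2/2\le(1+2\epsilon_1)\ell\ \text{ if }i\in S.$$
By (10), $\epsilon_1\le h/10$. In either case $G_i(S)\ge(h-3\epsilon_1)\ell\ge h$.

By Lemma 7, each such flip raises $F_0$ by at least $h/2$, as long as we remain within distance $2m$ of $S_f$. The total possible increase in that region is $5tm$. So the process stops at a coordinate mode after at most $10m/L$ flips, before it can leave the region.

Each of the $2^m$ sets $S_f\cup A$ is therefore within distance $10m/L$ of a coordinate mode. One mode can serve at most $\sum_{j\le10m/L}\binom mj\le2^{m/2}$ of them. The choices $A=\emptyset$ and $A=R$ give the two distant modes. ∎

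### 4.4 Proof of Theorem 5

We now drop (10). We need one estimate for a small spin glass.

**Lemma 8.** *Let $\omega_1,\dots,\omega_m$ be independent uniform unit vectors in $\mathbb R^{n'}$, where $n/2\le n'\le n$ and $2\le m\le n/L$. Let $\lambda_i\asymp T$, and put*
$$W:=\max_{A\subseteq[m]}\Big(-\sum_{i<j\in A}\lambda_i\lambda_j\langle\omega_i,\omega_j\rangle\Big).$$
*Then $W\ge cT^2m^{3/2}/\sqrt n$ with probability at least $1-e^{-cm}$.*

*Proof.* Let $v=\sum_{i\le m/2}\lambda_i\omega_i$. Take $A$ to contain all $i\le m/2$, and those $j>m/2$ with $\langle\omega_j,v\rangle<0$. In expectation:

- pairs within the first half contribute zero;
- pairs across the halves contribute at least $cmT\,\mathbb E\|v\|/\sqrt n\gtrsim T^2m^{3/2}/\sqrt n$;
- pairs within the second half contribute at least $-CT^2m^2/n$.

So $\mathbb EW\gtrsim T^2m^{3/2}/\sqrt n$. The representation
$$W=\tfrac12\max_A\Big(\sum_{i\in A}\lambda_i^2-\Big\|\sum_{i\in A}\lambda_i\omega_i\Big\|^2\Big)_+$$
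shows that $W$ is $O(mT^2)$-Lipschitz. On a product of spheres in $\mathbb R^{n'}$, a $1$-Lipschitz function falls $z$ below its mean with probability at most $e^{-cn'z^2}$ [Led01]. This gives the claim. ∎

**Theorem 5.** *In Model 1, let $\sigma=(4\log(d/k))^{-1/2}$ and $n\le ck^2$. The expected number of model modes is at least $\exp(c'k^2/n)$, for a universal $c'>0$.*

*Proof.* Here $\frac14\le\sigma^2T^2\le1$. Fix $S$, and call the columns not in $S\cup S^\star$ *outside* columns. Condition on $\theta^\star$, $\xi$ and the columns in $S\cup S^\star$. These determine the event $\mathcal G_S$ that:

- $|S\cup S^\star|\le CkL$;
- $\|\rho_S\|/\sqrt n=1\pm T^{-2}$;
- no flip in $S\cup S^\star$ increases $F$.

By Theorem 3 and Lemmas 3 and 4, $\mathbb P(\mathcal G_{\widehat S})\ge\frac12$. We will show that on $\mathcal G_S$, for some $m\asymp k^2/n$,
$$\mathbb P(S=\widehat S\mid S\text{ is a model mode})\le3e^{-cm}.\tag{12}$$
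Averaging and summing over $S$ then bounds the expected number of modes below by $e^{cm}/6$, which proves the theorem.

*Columns near the threshold.* By (4)–(6), adding an outside column $x$ changes $F$ by
$$H(x)=\frac{\langle x,\rho_S\rangle^2}{2b(x)}-\ell-\frac12\log b(x),\qquad b(x)=\frac{\sigma^2+x^\top(I-P_S)x}{\nu^2}.$$
Given that $S$ is a mode, the outside columns are independent, each conditioned on $H\le0$.

Let $z/\sqrt n$ be the component of an unconditioned column along $\rho_S$. With probability at least $\frac12$ over its other components, we have $\|x\|\le2$ and $b=1\pm T^{-2}$ for all $z\in[0,2T]$. Then $|\partial_zH|\lesssim T$ on this range, $H<-1$ at $z=0$, and $H>0$ at $z=T+7/T$. Consider the interval just before the first zero of $H$. For $t\le1$ it gives
$$p:=\mathbb P(-t\le H\le0)\gtrsim te^{-\ell}/T\gtrsim qt/T^2.$$

Take $t=c_1kT^2/n$ and $m=\lfloor c_1c_2k^2/n\rfloor$. The constant $c_2$ is chosen so that $dp\ge4m$, and $c_1$ is chosen below. There are at least $d/2$ outside columns. So, except with conditional probability $e^{-m/4}$, at least $m$ of them have $H\in[-t,0]$. Let $R$ index the first $m$ of these. Given $R$, they are independent Gaussians, each conditioned on $H\in[-t,0]$.

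*A joint improvement.* Let $\Pi$ project onto the span of $X_S$ and $\rho_S$, and put $x^\perp=(I-\Pi)x$. The law of $X_R$ has density at most $p^{-m}\le d^m$ with respect to the unconditioned law. Apply Fact 1 with $z=CmL$. Except with probability $e^{-m}$, every $\|x_i^\perp\|^2$ lies in $[0.9,1.1]$, and
$$\Big\|X_R^\top(\Pi-P_S)X_R-\frac{\operatorname{tr}(\Pi-P_S)}nI\Big\|\lessapprox\frac{\sqrt{km}}n.\tag{13}$$

The function $H$ depends only on $\Pi x$ and $\|x^\perp\|$. Condition on these quantities. The directions of the $x_i^\perp$ remain independent and uniform. Put $a_i=\langle x_i,\rho_S\rangle/b(x_i)$, so that $|a_i|\asymp T$.

For $A\subseteq R$, give the new variables the coefficients $a_i$ and refit those in $S$. Bound $\det B_{A|S}$ by Hadamard's inequality. This yields
$$\begin{aligned}F(S\cup A)-F(S)&\ge\sum_{i\in A}H(x_i)-\nu^{-2}\sum_{i<j\in A}a_ia_j\,x_i^\top(I-P_S)x_j\\&\ge-mt-\widetilde O(\sqrt h)\frac{T^2m^{3/2}}{\sqrt n}-\nu^{-2}\sum_{i<j\in A}a_ia_j\langle x_i^\perp,x_j^\perp\rangle,\end{aligned}$$
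where the second line uses (13).

Apply Lemma 8 with $\lambda_i=|a_i|\|x_i^\perp\|/\nu$, absorbing the signs of the $a_i$ into the directions. Except with probability $e^{-cm}$, some $A$ makes the last term at least $cT^2m^{3/2}/\sqrt n$. This dominates the middle term. It also dominates $mt\lesssim\sqrt{c_1}\,T^2m^{3/2}/\sqrt n$ once $c_1$ is small. Hence $F(S\cup A)>F(S)$, so $S\ne\widehat S$. This proves (12). ∎
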